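# Nearly Optimal Stability for Approximate Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal transport plan can change completely when a small fraction of the data is altered. Entropic regularization only reduces this change to the square root of the perturbation. We determine how stable an $\varepsilon$-optimal plan can be. For any cost in $[0,1]$ and any marginals with at most $n$ atoms, we construct a plan that moves by $\mathcal O(\rho\varepsilon^{-1}\sqrt{\log n\,\log(1/\rho)})$ in total variation when the marginals move by a small amount $\rho$. It is also Lipschitz, with constant $\mathcal O(\varepsilon^{-1}\log n)$. A lower bound for all algorithms matches the first estimate up to a factor $\mathcal O(\log(1/\rho))$ and excludes any modulus of continuity independent of $n$. An accelerated Sinkhorn method computes the plan in $\tilde{\mathcal O}(n^2/\varepsilon)$ operations. We derive concentration and differential privacy guarantees for arbitrary bounded statistics of the plan.

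## 1. Introduction

Many learning procedures use the Optimal Transport (OT) plan itself, for example to transfer labels or to align two datasets. Their robustness, generalization [1] and privacy [2] depend on how far the plan moves when the data change. Exact plans have a Lipschitz constant that grows with the number $n$ of atoms [3].

The usual remedy is entropic regularization [4], where a parameter $\gamma\asymp\varepsilon/\log n$ guarantees accuracy $\varepsilon$ [5]. Two kinds of estimates are available for general bounded costs. Lipschitz estimates [6] have constants exponential in $1/\gamma$, hence of order $n^{\Theta(1/\varepsilon)}$. Eckstein and Nutz [7] pointed out this drawback and removed the exponential. Their estimate is only Hölder: a perturbation of size $\rho$ moves the plan by $\mathcal O(\sqrt{\rho/\gamma})$. The same square root appears for entropy-regularized matchings [8], and Proposition 1 shows that the entropic plan cannot avoid it. These results leave two questions open:

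1. Is there an $\varepsilon$-optimal plan that is Lipschitz in the marginals, with a constant polynomial in $1/\varepsilon$ and $\log n$?
2. What is the best trade-off between accuracy and stability, and does attaining it require more computation?

Our contributions are the following.

1. We answer the first question with a constant $\mathcal O(\varepsilon^{-1}\log n)$, assuming only that the cost is bounded (Theorem 1).
2. We show that the best possible response to a perturbation of size $\rho\le\varepsilon/\sqrt{\log n}$ is $\rho\sqrt{\log n}/\varepsilon$, up to a factor $\mathcal O(\sqrt{\log(1/\rho)})$ in either direction (Theorems 1 and 2).
3. We compute the stable plan in $\tilde{\mathcal O}(n^2/\varepsilon)$ operations (Theorem 3). This matches the first-order method of [9], which has no stability guarantee.

| **Plan** | **Worst-case change under a perturbation $\rho$** |
|---|---|
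| Entropic [6] | $n^{\mathcal O(1/\varepsilon)}\rho$ |
| Entropic [7] | $\mathcal O(\sqrt{\rho\log n/\varepsilon})$ |
| **Stable plan (this paper)** | $\mathcal O\big(\frac{\rho}{\varepsilon}\sqrt{\log n\cdot\log\min\{n,1/\rho\}}\big)$ |
| **Every plan (this paper)** | $\Omega\big(\frac{\rho}{\varepsilon}\sqrt{\log n/\log(1/\rho)}\big)$ |

**Table 1.** Stability of $\varepsilon$-optimal plans, for $\varepsilon\le1/120$, $n\ge1/\varepsilon$ and $\rho\le\varepsilon/\sqrt{\log n}$.

## 2. Preliminaries

### 2.1 Problem formulation

**Notation:** Rows and columns are indexed by disjoint finite sets $I$ and $J$, and $V=I\cup J$. For a matrix $X$, the norm $\|X\|_1$ is entrywise, and $s(X)\in\mathbb R^V$ lists its row and column sums. Logarithms are natural. Exponentials and logarithms count as arithmetic operations. Throughout, $n\ge2$, $\varepsilon\in(0,1]$ and $\ell=1+\log n$.

Fix a cost $C\in[0,1]^{I\times J}$. An *input* is a pair $m=(r,c)\in\mathbb R^V$ of probability vectors, each with at most $n$ nonzero entries. The OT problem is
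$$\mathrm{OT}(m)=\min_{P\in\mathcal U(m)}\langle C,P\rangle,\qquad \mathcal U(m)=\{P\ge0:\ s(P)=m\}.$$

**Definition 1.** An *$\varepsilon$-optimal rule* is a Borel map $m\mapsto P(m)\in\mathcal U(m)$ with $\langle C,P(m)\rangle\le\mathrm{OT}(m)+\varepsilon$ for every input. Its *modulus of stability* is
$$\omega(\rho)=\sup\{\|P(m)-P(m')\|_1:\ \|m-m'\|_1\le\rho\}.$$

The standard entropic plan has a square-root modulus.

**Proposition 1.** *Let $k<n$ be sufficiently large and let $\gamma\le1/(3\log k)$. There are a cost and two inputs at distance $\mathcal O(k^{-2})$ whose entropic plans with parameter $\gamma$ are at distance $\Omega(k^{-1})$.*

## 3. Algorithm Development

The rule has two stages. The first computes an entropic *partial* plan in which each atom keeps a reserve of untransported mass. The reserve depends on the dual variable of the atom, so it can absorb a perturbation before the perturbation travels far. The second stage couples the reserves independently.

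**Theorem 1.** *For every cost $C$, the rule defined in (3) below is $\varepsilon$-optimal. If $\|m-m'\|_1\le\rho$, then*
$$\|P(m)-P(m')\|_1\le6\rho+\frac{68\rho}{\varepsilon}\sqrt{\ell\,\log\big(1+\min\{n,\varepsilon/\rho\}\big)}.$$
*In particular, the rule is Lipschitz with constant $74\ell/\varepsilon$.*

**Theorem 2.** *There is a universal constant $c_0>0$ with the following property. For all $\varepsilon\le1/120$ and $n\ge1/\varepsilon$, there is a $\{0,1\}$-valued cost with $|I|,|J|\le n$ such that every $\varepsilon$-optimal rule satisfies*
$$\omega(\rho)\ge c_0\min\left\{1,\ \frac{\rho}{\varepsilon}\sqrt{\frac{\log n}{\log(\varepsilon^{-1}\log n)}}\right\}\qquad\text{for all }\rho>0.$$

*Remark 1.* If $\rho\le\varepsilon/\sqrt{\log n}$, then $\log(\varepsilon^{-1}\log n)\le2\log(1/\rho)$, which gives the last row of Table 1. The largest perturbation under which a plan can stay within a small constant distance is therefore $\varepsilon/\sqrt{\log n}$, up to powers of $\log(1/\varepsilon)$ and $\log\log n$. Randomization does not help, since Theorem 2 applies to the expected plan.

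### 3.1 The stable plan

Set
$$\beta=\frac{2\ell}{\varepsilon},\qquad R=\beta+2,\qquad\kappa=\frac{\ell}{R^2},\qquad w_u=m_u+\frac1n .$$
We will use $4\le R\le4\ell/\varepsilon$ and $\kappa R\le\varepsilon/2$. For $z\in\mathbb R^V$, define
$$K_{ij}(z)=e^{\beta(1-C_{ij})-z_i-z_j},\qquad B_{ij}(z)=r_ic_jK_{ij}(z),$$
$$\varphi(z)=\|B(z)\|_1+\sum_{u\in V}\Big(m_ue^{-z_u}+m_uz_u+\frac{\kappa w_u}{2}(R-z_u)^2\Big).\tag{1}$$
The terms $m_ue^{-z_u}$ are entropic slack terms, as in the dual of partial OT [10]. The quadratic term softens the marginal constraints, as in unbalanced OT [11]. It makes $\varphi$ strongly convex, so there is a unique minimizer $z^\star$. Atoms of mass zero decouple in (1) and have no effect on $B(z^\star)$.

For $X\ge0$ with $s(X)\le m$, write $(p,q)=m-s(X)$ and note that $\|p\|_1=\|q\|_1$. We use the rank-one completion of [5],
$$\operatorname{Comp}(X,m)=X+\frac{pq^\top}{\|p\|_1}\in\mathcal U(m),\tag{2}$$
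where the last term is zero if $p=0$. The *stable plan* is
$$P(m)=\operatorname{Comp}(B(z^\star),m).\tag{3}$$
Lemma 1 shows that it is well defined.

### 3.2 Accelerated Sinkhorn for the stable plan

We alternate momentum steps with scaling steps that do not increase the dual objective. This alternation is used in [12] for OT and in [13] for partial OT. We also keep the momentum steps short in the maximum norm, as in [14]. Here the scaling step restores the inequality $s(B)\le m$. Near points satisfying it, $\varphi$ has constant smoothness in the norm weighted by $w$, so no power of $n$ enters the iteration count.

> **Algorithm 1: Scaling Step$(z)$**
> 1. For all $i\in I$, set $z_i\gets z_i+\log\max\{1,s_i(B(z))/r_i\}$.
> 2. For all $j\in J$, set $z_j\gets z_j+\log\max\{1,s_j(B(z))/c_j\}$.
> 3. Return $z$.

> **Algorithm 2: Stable Sinkhorn**
>
> **Require:** input $m$, cost $C$, accuracy $\varepsilon$, tolerance $\eta\in(0,1]$.
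> 1. Discard the atoms of mass zero. Set $\tau=1/(3R)$ and $y=v=R\mathbf 1$.
> 2. Repeat $T=\lceil3R\log(2^{11}nR/(\kappa\eta^2))\rceil$ times:
>    - $x\gets(1-\tau)y+\tau v$;
>    - $v_u\gets(1-\tau)v_u+\tau x_u-\dfrac{\tau\,\partial_u\varphi(x)}{\kappa w_u}$, clipped to $[0,R]$, for all $u$;
>    - $y\gets\text{Scaling Step}\big((1-\tau)y+\tau v\big)$.
> 3. Output $\hat P=\operatorname{Comp}(B(y),m)$.

**Theorem 3.** *Algorithm 2 returns $\hat P\in\mathcal U(m)$ with $\|\hat P-P(m)\|_1\le\eta$ in*
$$\mathcal O\Big(\frac{n^2\log n}{\varepsilon}\log\frac{n}{\varepsilon\eta}\Big)$$
*arithmetic operations.*

### 3.3 Lemmas and proof outlines

Complete proofs are in Section 7. The first two lemmas handle accuracy and completion.

**Lemma 1.** *The minimizer $z^\star$ lies in $[0,R]^V$, and $s(B(z^\star))\le m$. The plan (3) satisfies $\langle C,P(m)\rangle\le\mathrm{OT}(m)+\varepsilon$.*

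**Lemma 2.** *If $X,X'\ge0$, $s(X)\le m$ and $s(X')\le m'$, then*
$$\|\operatorname{Comp}(X,m)-\operatorname{Comp}(X',m')\|_1\le4\|X-X'\|_1+2\|m-m'\|_1 .$$

The main estimate concerns flows in a network that leaks at every vertex. For $G\in\mathbb R_+^{I\times J}$ and $h\in\mathbb R^V$, let $G[h]$ be the matrix with entries $G_{ij}(h_i+h_j)$.

**Lemma 3.** *Let $\|G\|_1\le1$, and let $k_u\ge\kappa\,s_u(G)$ for all $u\in V$. Suppose that*
$$s_u(G[h])+k_uh_u=b_u\quad(u\in V),\qquad\|b\|_1\le D,$$
*where $D>0$. Then $\sum_uk_u|h_u|\le D$ and*
$$\|G[h]\|_1\le D\sqrt{\frac2\kappa\log\Big(1+\frac{\kappa\|h\|_\infty}{D}\Big)}.$$

*Remark 2.* The first conclusion alone gives $\|G[h]\|_1\le D/\kappa$, which is of order $D\varepsilon^{-2}\log n$. The second replaces $1/\kappa$ by its square root, up to the logarithm. It uses a logarithmic test function, a device due to Moser [15]. Theorem 1 follows by taking $h$ to be the difference of two dual solutions.

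**Lemma 4.** *Let $\varepsilon\le1/120$, let $d\ge10^6$ be an integer, and let $n\ge(d/\varepsilon)^{2d}$. There is a $\{0,1\}$-valued cost with $|I|,|J|\le n$ for which every $\varepsilon$-optimal rule has $\omega(120\varepsilon/\sqrt d)\ge1/250$.*

*Proof sketch.* Transport a discretized Gaussian in $\mathbb R^d$ to its translate by a random vector of length $\Theta(\varepsilon)$. Short moves are free and long moves cost one. Under any accurate plan, a typical move has constant correlation with the direction of translation. In dimension $d$, this forces the distribution of moves to change when that direction turns by an angle $d^{-1/2}$. Such a turn changes the marginal by only $\mathcal O(\varepsilon/\sqrt d)$. The proof uses an exchangeable pair [16], in the spirit of fingerprinting arguments for privacy [17].

## 4. Applications

### 4.1 Concentration and privacy

Let $C:\mathcal X\times\mathcal Y\to[0,1]$ be measurable. Let $P$ be the stable plan between the empirical measures of $x_1,\dots,x_n\in\mathcal X$ and $y_1,\dots,y_n\in\mathcal Y$. Put $\Lambda=74\ell/\varepsilon$.

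**Corollary 1.** *Replacing one data point changes $P$ by at most $2\Lambda/n$ in $\|\cdot\|_1$. Consequently:*

1. *If the data points are independent, then for every measurable $g:\mathcal X\times\mathcal Y\to[0,1]$ and $t>0$,*
$$\Pr\big(|\langle g,P\rangle-\mathbb E\langle g,P\rangle|\ge t\big)\le2e^{-nt^2/\Lambda^2}.$$
2. *For any fixed finite partition of $\mathcal X\times\mathcal Y$, releasing the $P$-masses of its cells with independent Laplace noise of scale $2\Lambda/(n\alpha)$ is $\alpha$-differentially private.*

*Proof.* Let $I$ and $J$ contain the points of both datasets. This changes neither plan, because atoms of mass zero decouple. Apply Theorem 1 with $\rho=2/n$. Both plans have mass one, so $\langle g,P\rangle$ changes by at most $\Lambda/n$.

McDiarmid's inequality [18] gives the tail bound $2\exp(-2t^2/\sum_k\delta_k^2)$ for a function with bounded differences $\delta_k$. Applying it to the $2n$ data points proves the first claim. Laplace noise of scale $\delta/\alpha$ makes a statistic with $\|\cdot\|_1$-sensitivity $\delta$ $\alpha$-differentially private [2]. This proves the second claim. ∎

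The first statement concerns fluctuations around the mean and does not bound the bias. With the Hölder estimate in place of Theorem 1, the same argument gives no concentration.

### 4.2 Continuous measures

**Corollary 2.** *Suppose that $\mathcal X$ and $\mathcal Y$ have measurable partitions into at most $n$ cells, and that $C$ varies by at most $\varepsilon$ on each product of cells. Then there is a $2\varepsilon$-optimal rule on all pairs of probability measures that is $(\Lambda+2)$-Lipschitz in total variation.*

*Proof.* For measures $\mu,\nu$, let $r,c$ be their cell masses and $\mu_i,\nu_j$ their conditional laws, chosen arbitrarily on null cells. Let $P$ be the stable plan for the cellwise infimum of $C$. Then $\pi=\sum_{ij}P_{ij}\,\mu_i\otimes\nu_j$ is a $2\varepsilon$-optimal coupling. For a second pair $\mu',\nu'$,
$$\|\pi-\pi'\|_1\le\|P-P'\|_1+\sum_ir_i'\|\mu_i-\mu_i'\|_1+\sum_jc_j'\|\nu_j-\nu_j'\|_1 .$$
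Since $r_i'\|\mu_i-\mu_i'\|_1\le|r_i-r_i'|+\|r_i\mu_i-r_i'\mu_i'\|_1$, the first sum is at most $2\|\mu-\mu'\|_1$. Likewise, the second is at most $2\|\nu-\nu'\|_1$. Theorem 1 bounds the remaining term. ∎

For a cost in $[0,1]$ that is 1-Lipschitz on the unit ball of $\mathbb R^d$, this gives the constant $\mathcal O(d\varepsilon^{-1}\log(2/\varepsilon))$, with no assumption on the measures.

## 5. Conclusion

Approximate OT admits a Lipschitz solution with constant $\mathcal O(\varepsilon^{-1}\log n)$, computable in $\tilde{\mathcal O}(n^2/\varepsilon)$ operations. Its modulus of stability is optimal up to a factor logarithmic in $1/\rho$.

This factor matters when $\rho$ is polynomially small in $n$. Our bounds place the best Lipschitz constant between $\varepsilon^{-1}\sqrt{\log n/\log(\varepsilon^{-1}\log n)}$ and $\varepsilon^{-1}\log n$, and we do not determine its exact power of $\log n$. Our lower bound also uses a threshold cost, so special costs such as the quadratic one may allow better constants.

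## 6. Additional Literature Review

Most stability results fix a regularizer and study its minimizer. Carlier and Laborde [19] prove Lipschitz dependence of the entropic potentials for densities bounded above and below. Hundrieser, Klatt and Munk [20] obtain local Lipschitz bounds for entropic plans on countable spaces. The results of [6, 7] are stated in Wasserstein distances, and the entries in Table 1 come from using the discrete metric (see [7, Theorem 3.11 and Remark 3.14]).

Better constants are known under geometric assumptions. For the quadratic cost, Divol, Niles-Weed and Pooladian [21] obtain polynomial constants for the entropic map, which is a conditional mean of the plan. González-Sanz and Nutz [22] treat quadratic regularization under assumptions on the cost and the marginals. Our estimates control the whole plan in total variation, hold for every bounded cost, and come with a lower bound over all rules.

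A related line of work studies the sensitivity of graph algorithms, starting with Varma and Yoshida [23]. The path instance in Section 7.6 is a fractional version of a standard example from that literature. Yoshida and Zhang [8] show that an entropy-regularized fractional matching changes by $\tilde{\mathcal O}(\sqrt{n/\varepsilon})$ when an edge is deleted. After division by $n$, this is the square-root behavior of Table 1 at $\rho=1/n$.

## 7. Appendix

### 7.1 Proof of Lemma 1

Write $z=z^\star$ and $X=B(z)$. The condition $\nabla\varphi(z)=0$ reads
$$m_u-s_u(X)=m_ue^{-z_u}+\kappa w_u(R-z_u).\tag{4}$$
If $z_u<0$, the right side exceeds $m_u$, which is impossible. Hence $z\ge0$.

For every $y\ge0$, the definition of $B$ gives
$$s_u(B(y))\le m_ue^{\beta-y_u}.\tag{5}$$
If $z_u>R$, the left side of (4) is therefore at least $(1-e^{-2})m_u$, while the right side is strictly less than $e^{-R}m_u$. This is again impossible. Thus $z\in[0,R]^V$, and (4) gives $s(X)\le m$.

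For accuracy, restrict all sums to atoms of positive mass, so that $\sum_uw_u\le4$. Put $W_{ij}=1-C_{ij}\ge0$, and let $P^\star$ be an optimal plan. We apply $a\log(a/b)\ge a-b$ entrywise, first to $(P^\star,X)$ and then to $(X,rc^\top)$. Since $\log(X_{ij}/(r_ic_j))=\beta W_{ij}-z_i-z_j$, this yields
$$\beta\langle W,P^\star\rangle\le\sum_{ij}P^\star_{ij}\log\frac{P^\star_{ij}}{r_ic_j}+\langle z,m\rangle+\|X\|_1-1,$$
$$\beta\langle W,X\rangle\ge\langle z,s(X)\rangle+\|X\|_1-1.$$
Because $P^\star_{ij}\le c_j$, the sum in the first line is at most $\sum_ir_i\log(1/r_i)\le\log n$. By (4),
$$\langle z,m-s(X)\rangle=\sum_um_uz_ue^{-z_u}+\kappa\sum_uw_uz_u(R-z_u)\le\frac2e+\kappa R^2\le1+\ell .$$
Subtracting gives $\langle W,P^\star-X\rangle\le2\ell/\beta=\varepsilon$. Finally, $P(m)\ge X$, and both $P(m)$ and $P^\star$ have mass one. Hence
$$\langle C,P(m)-P^\star\rangle=\langle W,P^\star-P(m)\rangle\le\varepsilon.\qquad∎$$

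### 7.2 Proof of Lemma 2

Let $(p,q)$ and $(p',q')$ be the two residuals, and put $a=\|p\|_1$ and $a'=\|p'\|_1$. If $a,a'>0$, then
$$\Big\|\frac{pq^\top}{a}-\frac{p'q'^\top}{a'}\Big\|_1\le\|p-p'\|_1+\Big\|\frac{a'}{a}q-q'\Big\|_1\le\|p-p'\|_1+|a-a'|+\|q-q'\|_1 .$$
The right side is at most $2\|p-p'\|_1+\|q-q'\|_1$. This bound is immediate if $a=0$ or $a'=0$. The lemma now follows from
$$\|p-p'\|_1\le\|r-r'\|_1+\|X-X'\|_1,\qquad\|q-q'\|_1\le\|c-c'\|_1+\|X-X'\|_1.\qquad∎$$

### 7.3 Proof of Lemma 3

Let $g$ be odd and nondecreasing. Multiply the equation at $u$ by $g(h_u)$ and sum over $u$:
$$\sum_{ij}G_{ij}(h_i+h_j)\big(g(h_i)+g(h_j)\big)+\sum_uk_uh_ug(h_u)\le D\,g(\|h\|_\infty).\tag{6}$$
Every term on the left is nonnegative, since $g(h_i)+g(h_j)=g(h_i)-g(-h_j)$. Taking $g=\operatorname{sign}$ gives $\sum_uk_u|h_u|\le D$.

Now put $\lambda=D/\kappa$ and $g(x)=\operatorname{sign}(x)\log(1+|x|/\lambda)$. Let $N_{ij}=\lambda+|h_i|+|h_j|$. Between $-h_j$ and $h_i$, we have $g'(x)=1/(\lambda+|x|)\ge1/N_{ij}$. So (6) gives
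$$\sum_{ij}G_{ij}\frac{(h_i+h_j)^2}{N_{ij}}\le D\log\Big(1+\frac{\|h\|_\infty}{\lambda}\Big).$$
On the other hand,
$$\sum_{ij}G_{ij}N_{ij}\le\lambda+\sum_us_u(G)|h_u|\le\lambda+\frac1\kappa\sum_uk_u|h_u|\le\frac{2D}{\kappa}.$$
By Cauchy–Schwarz, $\|G[h]\|_1^2$ is at most the product of these two bounds. ∎

### 7.4 Proof of Theorem 1

Accuracy is Lemma 1. Let $z,z'$ be the minimizers for $m,m'$, let $X,X'$ be the corresponding partial plans, and put $h=z'-z$.

**Passing to common marginals.** Let $\bar m=(\bar r,\bar c)$ be the entrywise minimum of $m$ and $m'$. Define
$$Y_{ij}=\bar r_i\bar c_jK_{ij}(z),\qquad Y'_{ij}=\bar r_i\bar c_jK_{ij}(z').$$
The matrix $Y$ is obtained from $X$ by multiplying each row or column $u$ with $m_u>0$ by $\bar m_u/m_u\le1$. Since $s(X)\le m$, we get $s(Y)\le\bar m$ and $\|X-Y\|_1\le\|m-\bar m\|_1$. The same holds for $Y'$. Therefore
$$\|X-Y\|_1+\|X'-Y'\|_1\le\|m-m'\|_1\le\rho.\tag{7}$$

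Put $G_{ij}=\int_0^1Y_{ij}e^{-t(h_i+h_j)}\,dt$. Then $Y-Y'=G[h]$. Convexity of the exponential gives $0\le G\le(Y+Y')/2$. In particular, $s(G)\le\bar m$ and $\|G\|_1\le1$.

**The equation for $h$.** Let $F(x)=1-e^{-x}-\kappa(R-x)$. On $[0,R]$, we have $|F|\le1$ and $F'\ge\kappa$. Equation (4) becomes
$$s_u(X)=m_uF(z_u)+\frac\kappa n(z_u-R).$$
Subtract it from the same equation for $m'$ and use the mean value theorem. This gives
$$s_u(X'-X)=k_uh_u+e_u,\qquad k_u\ge\kappa\Big(\bar m_u+\frac1n\Big),$$
where $e_u=(m'_u-\bar m_u)F(z'_u)-(m_u-\bar m_u)F(z_u)$. Thus $\|e\|_1\le\rho$.

By (7), we also have $s(X'-X)=-s(G[h])+e'$ with $\|e'\|_1\le2\rho$. Hence
$$s_u(G[h])+k_uh_u=e'_u-e_u,$$
and Lemma 3 applies with $D=3\rho$.

**Conclusion.** Since $k_u\ge\kappa/n$, the first part of Lemma 3 gives $\kappa\|h\|_\infty/D\le n$. Since $\|h\|_\infty\le R$ and $\kappa R\le\varepsilon/2$, we also have $\kappa\|h\|_\infty/D\le\varepsilon/\rho$.

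Put $L=\log(1+\min\{n,\varepsilon/\rho\})$. Using (7), the second part of Lemma 3, and $\kappa^{-1/2}\le4\sqrt\ell/\varepsilon$, we obtain
$$\|X-X'\|_1\le\rho+3\rho\sqrt{2L/\kappa}\le\rho+\frac{17\rho}{\varepsilon}\sqrt{\ell L}.$$
Lemma 2 now gives the stated bound. The Lipschitz estimate follows from $L\le\log(1+n)\le\ell$. ∎

### 7.5 Proof of Lemma 4

In this proof, $|\cdot|$ denotes the Euclidean norm. Put $\sigma=60\varepsilon\le1/2$ and $\delta=\sigma/\sqrt d$.

**The instance.** Let $M$ be the smallest multiple of $\varepsilon/\sqrt d$ that is at least $1+\sqrt{d/\varepsilon}$. Let $I$ and $J$ be copies of the grid $(\varepsilon/\sqrt d)\mathbb Z^d\cap[-M,M]^d$. Each coordinate takes at most $(d/\varepsilon)^2$ values, so the grid has at most $n$ points.

Let $Q$ map a point of $\mathbb R^d$ to a nearest grid point. Then $|Q(x)-x|\le\varepsilon/2$ on the cube $[-M,M]^d$, and $|Q(x)-Q(x')|\le|x-x'|+\varepsilon$ everywhere. Define
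$$C_{xy}=\mathbf 1\{|x-y|>3\sigma\}.$$
Let $E$ be the set of pairs of cost zero. For $e=(x,y)\in E$, put $\xi_e=(y-x)/(3\sigma)$, so that $|\xi_e|\le1$.

Let $Z\sim N(0,I_d)$. For $a\in\mathbb R^d$, let $r$ be the law of $Q(Z)$ and $c_a$ the law of $Q(Z+\delta a)$. Pinsker's inequality gives
$$\|c_a-c_{a'}\|_1\le\delta|a-a'|.\tag{8}$$
Fix an $\varepsilon$-optimal rule and write $P_a=P(r,c_a)$. Call $a$ *good* if $\sqrt d/2\le|a|\le2\sqrt d$.

**Accurate plans correlate with $a$.** We claim that for good $a$,
$$\sum_{e\in E}P_a(e)\,|\langle a,\xi_e\rangle|\ge\frac{\sqrt d}{48}.\tag{9}$$
The coupling $(Q(Z),Q(Z+\delta a))$ moves points by at most $2\sigma+\varepsilon\le3\sigma$, so the optimal cost is zero. Hence $P_a$ puts mass at most $\varepsilon$ outside $E$.

Let $f(x)=\sin(\langle a,x\rangle/|a|)$. Since $\sigma/2\le\delta|a|\le1$,
$$\mathbb Ef(Z+\delta a)-\mathbb Ef(Z)=e^{-1/2}\sin(\delta|a|)\ge\sigma/4 .$$
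By Markov's inequality, $|Z|\le\sqrt{d/\varepsilon}$ with probability at least $1-\varepsilon$. On this event, both $Z$ and $Z+\delta a$ lie in the cube. Applying $Q$ therefore changes each expectation by at most $\varepsilon/2+2\varepsilon$. Thus
$$\sum_{x,y}P_a(x,y)\big(f(y)-f(x)\big)\ge\sigma/4-5\varepsilon .$$
Pairs outside $E$ contribute at most $2\varepsilon$ to this sum. For $e=(x,y)\in E$, we have $f(y)-f(x)\le3\sigma|\langle a,\xi_e\rangle|/|a|$. Since $\sigma/4-7\varepsilon\ge\sigma/8$, the left side of (9) is at least $|a|/24$. This proves (9).

**Correlation forces instability.** Put $\lambda=d^{-1/2}\le10^{-3}$. Let $a$ and $g$ be independent standard Gaussian vectors, and let $a'=a\cos\lambda+g\sin\lambda$. The pair $(a,a')$ is exchangeable.

Let $\chi$ denote clipping to $[-1,1]$. For $e\in E$, put $t_e=\langle a,\xi_e\rangle$, $t'_e=\langle a',\xi_e\rangle$ and
$$\psi_e=\operatorname{sign}(t_e-t_e')\,\chi\Big(\frac{t_e+t_e'}{2}\Big).$$
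We have $|\psi_e|\le1$, and exchanging $a$ with $a'$ changes the sign of $\psi_e$. Hence
$$A:=\mathbb E\sum_{e\in E}P_a(e)\psi_e=\frac12\mathbb E\sum_{e\in E}\big(P_a(e)-P_{a'}(e)\big)\psi_e\le\frac12\mathbb E\|P_a-P_{a'}\|_1.\tag{10}$$

We next bound $A$ from below. Given $a$, the difference $t_e-t_e'$ is Gaussian with mean $t_e(1-\cos\lambda)$ and standard deviation $|\xi_e|\sin\lambda$. In particular,
$$\mathbb E\big[|t_e-t'_e|\ \big|\ a\big]\le|a|\lambda^2/2+\lambda.$$
Since $\chi$ is 1-Lipschitz and $\mathbb E|a|\le1/\lambda$, replacing $\chi((t_e+t_e')/2)$ by $\chi(t_e)$ changes $A$ by at most $3\lambda/4$.

Let $\Phi$ be the standard normal distribution function. Using $|\xi_e|\le1$ and $(1-\cos\lambda)/\sin\lambda\ge\lambda/2$, we get
$$\chi(t_e)\,\mathbb E[\operatorname{sign}(t_e-t'_e)\mid a]\ge\min\{|t_e|,1\}\big(2\Phi(\lambda|t_e|/2)-1\big)\ge0 .$$
For good $a$, we have $\lambda|t_e|/2\le1$. As $2\Phi(x)-1\ge2x/3$ on $[0,1]$, the middle expression is then at least $\lambda(|t_e|-1)/3$.

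By Chebyshev's inequality, $a$ is good with probability at least $1/2$. Together with (9), this gives
$$A\ge\frac12\cdot\frac\lambda3\Big(\frac{\sqrt d}{48}-1\Big)-\frac{3\lambda}{4}=\frac1{288}-\frac{11\lambda}{12}\ge\frac1{400}.$$
By (10), $\mathbb E\|P_a-P_{a'}\|_1\ge1/200$.

The coordinates of $a-a'$ are independent centered Gaussians of variance at most $1/d$. Chebyshev's inequality gives $\Pr(|a-a'|>2)\le2/(9d)$. Since $\|P_a-P_{a'}\|_1\le2$, some pair with $|a-a'|\le2$ satisfies $\|P_a-P_{a'}\|_1\ge1/250$. By (8), the corresponding inputs are at distance at most $2\delta=120\varepsilon/\sqrt d$. ∎

### 7.6 Proof of Theorem 2

When $|I|,|J|\le n$, the set of inputs is convex. Dividing a segment into $\lceil\rho_0/\rho\rceil$ equal parts shows that
$$\omega(\rho)\ge\tfrac12\,\omega(\rho_0)\min\{1,\rho/\rho_0\}\qquad\text{for all }\rho,\rho_0>0.\tag{11}$$

Let $d=\lfloor\log n/(2\log(\varepsilon^{-1}\log n))\rfloor$. Suppose first that $d\ge10^6$. Since $d\le\log n$, we have $(d/\varepsilon)^{2d}\le n$. The theorem then follows from Lemma 4 and (11).

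If $d<10^6$, the square root in the statement is bounded by a universal constant. By (11), it suffices to find a cost with $\omega(24\varepsilon)\ge1$. Let $k=\lfloor1/(6\varepsilon)\rfloor$. Take $k$ rows and $k+1\le n$ columns, with
$$C_{ij}=\mathbf 1\{j\notin\{i,i+1\}\}.\tag{12}$$
Let $r$ be uniform. Let $c$ be uniform on $\{1,\dots,k\}$ and $c'$ uniform on $\{2,\dots,k+1\}$. Then $\|c-c'\|_1=2/k\le24\varepsilon$. Let $P$ and $P'$ be $\varepsilon$-optimal plans for these inputs. Both optimal costs are zero.

Under $(r,c)$, the rows $\le i$ and the columns $\le i$ have equal mass. So $P_{i,i+1}$ is at most the mass sent from rows $>i$ to columns $\le i$. All such pairs cost one, so $P_{i,i+1}\le\varepsilon$. Hence $\sum_iP_{ii}\ge1-(k+1)\varepsilon$.

Under $(r,c')$, the rows $<i$ and the columns $\le i$ have equal mass. So $P'_{ii}$ is at most the mass sent from rows $<i$ to columns $>i$, which is at most $\varepsilon$. Hence $\sum_iP'_{ii}\le k\varepsilon$.

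The two diagonal masses differ by at least $1/2$, so $\|P-P'\|_1\ge1$. ∎

### 7.7 Proof of Theorem 3

Write $\|h\|_w^2=\sum_uw_uh_u^2$. The function $\varphi$ is $\kappa$-strongly convex in this norm. Call $y$ *admissible* if $y\in[0,R]^V$ and $s(B(y))\le m$.

**The scaling step.** Start Algorithm 1 from a point of $[0,R]^V$. It raises $z_u$ only while $s_u(B(z))\ge m_u$, which by (5) requires $z_u\le\beta<R$. During this increase,
$$\partial_u\varphi(z)=m_u-s_u(B(z))-m_ue^{-z_u}-\kappa w_u(R-z_u)\le0 .$$
Updates on the same side do not interact, and the column updates can only decrease the row sums. The output is therefore admissible, and $\varphi$ does not increase. The initial point $R\mathbf 1$ is admissible by (5). So every iterate $y$ is admissible, and $\hat P\in\mathcal U(m)$.

**Local smoothness.** Consider an iteration starting from $(y,v)$. Let $v^+$ and $y^+$ be the new values, and put $\hat y=(1-\tau)y+\tau v^+$. Every point $z$ of the segment $[x,\hat y]$ lies in $[0,R]^V$ and satisfies $\|z-y\|_\infty\le\tau R=1/3$. Hence $s(B(z))\le e^{2/3}m\le2m$, and
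$$h^\top\nabla^2\varphi(z)h=\sum_{ij}B_{ij}(z)(h_i+h_j)^2+\sum_u(m_ue^{-z_u}+\kappa w_u)h_u^2\le6\|h\|_w^2.\tag{13}$$

**Contraction.** The point $v^+$ minimizes over $[0,R]^V$ the $\kappa$-strongly convex function
$$\Psi(\zeta)=\tau\Big(\varphi(x)+\langle\nabla\varphi(x),\zeta-x\rangle+\frac\kappa2\|\zeta-x\|_w^2\Big)+(1-\tau)\frac\kappa2\|\zeta-v\|_w^2 .$$
We have $\hat y-x=\tau(v^+-v)$ and $6\tau^2=2/(3R^2)\le(1-\tau)\kappa$. Using (13) and then convexity of $\varphi$,
$$\varphi(y^+)\le\varphi(\hat y)\le\varphi(x)+\langle\nabla\varphi(x),\hat y-x\rangle+3\tau^2\|v^+-v\|_w^2\le(1-\tau)\varphi(y)+\Psi(v^+).$$
Since $z^\star\in[0,R]^V$, strong convexity of $\Psi$ and of $\varphi$ gives
$$\Psi(v^+)+\frac\kappa2\|v^+-z^\star\|_w^2\le\Psi(z^\star)\le\tau\varphi(z^\star)+(1-\tau)\frac\kappa2\|v-z^\star\|_w^2 .$$
Thus each iteration multiplies
$$\mathcal E=\varphi(y)-\varphi(z^\star)+\frac\kappa2\|v-z^\star\|_w^2$$
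by at most $1-\tau$.

Initially, $\varphi(y)\le3+2R$ and the last term is at most $2\kappa R^2=2\ell\le R$. Since $\varphi(z^\star)\ge0$, the initial value of $\mathcal E$ is at most $4R$.

**Output.** After $T$ iterations, strong convexity and $w_u\ge1/n$ give
$$\|y-z^\star\|_\infty^2\le\frac{2n}{\kappa}\cdot4Re^{-\tau T}\le\frac{\eta^2}{256}.$$
Hence $\|B(y)-B(z^\star)\|_1\le e^{\eta/8}-1\le\eta/4$, and Lemma 2 gives $\|\hat P-P(m)\|_1\le\eta$. Each iteration costs $\mathcal O(n^2)$ operations, and $T=\mathcal O(\varepsilon^{-1}\log n\cdot\log(n/(\varepsilon\eta)))$. ∎

### 7.8 Proof of Proposition 1

Use the cost (12) with $k$ rows and $k+1$ columns. For $t\in\{0,1/k\}$, let $P^t$ be the probability matrix proportional to $\exp(-C_{ij}/\gamma+t(j-i))$. It is a row and column scaling of $e^{-C/\gamma}$, so it is the entropic plan between its own marginals.

Before normalization, the entries of cost one are at most $ek^{-3}$, and those of cost zero sum to at least $2k$. Up to an error $\mathcal O(k^{-2})$ in $\|\cdot\|_1$, the matrix $P^t$ therefore has entries $(1-p_t)/k$ at $(i,i)$, entries $p_t/k$ at $(i,i+1)$, and zeros elsewhere. Here $p_t=e^t/(1+e^t)$.

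Since $p_{1/k}-p_0=\Theta(1/k)$, the two plans are at distance $\Theta(1/k)$. The marginals of the two approximating matrices differ only in the first and last columns, by $\Theta(k^{-2})$ in each. Hence the two inputs are at distance $\mathcal O(k^{-2})$. ∎
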